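\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gin}{\mathcal{G}_{ineq}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An elementary convergence proof for a switched systems approach to nonconvex optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferguson, Ahmed, Machado, Cucuzzella, and Scherpen introduced a switched system for nonconvex optimisation and stated that it converges to a Karush--Kuhn--Tucker (KKT) point. We give a short convergence proof built on one dissipation inequality and one sign computation. Their statement needs two corrections, and we show by counterexample that neither can be avoided. First, the order in which constraints are tested for release matters: oldest first always works, while a fixed order can fail. Second, convergence is in general to the set of KKT points. It is to a single point if these points are isolated or the data are analytic.
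\end{abstract}

\section{Introduction}

A constrained optimisation problem can be solved by integrating a differential equation whose trajectories seek its KKT points. For equality constraints, a classical construction adds two vector fields. One lowers the cost without changing the constraints, and the other makes the constraint violation decay exponentially \cite{tanabe,yamashita}. Inequalities can be included by solving a quadratic programme at each state. The resulting flows are analysed with a merit function, the sum of the cost and a penalty on the violation \cite{feppon,allibhoy,zhang}.

Active set methods instead treat some inequalities as equalities and revise this choice as they proceed. Their analysis is more delicate, because a method that keeps dropping and regaining constraints may zigzag towards a point that is not a KKT point \cite{wolfe}. The convergence of Rosen's gradient projection method, for example, remained open for almost thirty years \cite{du}.

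Ferguson \emph{et al.}\ \cite{source} proposed a continuous-time active set method in which successive releases of constraints are separated by a waiting time. Their convergence proof, the only one we know, comprises two lemmas and six propositions. It combines an input-to-state stability (ISS) estimate, an average dwell-time bound, a uniqueness theorem, and an invariance principle for switched systems. It then transfers the result from feasible to infeasible initial conditions.

In this paper, we replace all of these tools by a direct argument. A merit function shows that the velocity is square integrable, so the trajectory spends arbitrarily long periods near each of its limit points. During such a period, a constraint with a negative multiplier qualifies for release. Once released, it would stay out for the whole waiting time, and this would carry the trajectory away from the limit point. The multipliers are therefore non-negative, unless the switching law keeps passing over a constraint that qualifies for release.

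\emph{Notation}: Norms are Euclidean, gradients are column vectors, and $e_i$ is the $i$th coordinate vector. A limit point of $z(t)$ is the limit of a sequence $z(t_k)$ with $t_k\to\infty$. Terms containing an empty matrix are zero.

\section{Background and Problem Statement}

The problem studied in \cite{source} is
\begin{equation}\label{eq:problem}
\begin{split}
\min_{z\in\mathbb{R}^n} f(z)\quad\text{s.t.}\quad
g_{eq}&:=A_{eq}(z)\nabla f+d_{eq}=0,\\
g_{ineq}&:=A_{ineq}(z)\nabla f+d_{ineq}\le 0,
\end{split}
\end{equation}
where $f$ is radially unbounded and $d_{eq}\in\mathbb{R}^m$, $d_{ineq}\in\mathbb{R}^p$ are constant. We write $g_1,\dots,g_p$ for the components of $g_{ineq}$, and set
\[
\Gin=\{z\mid g_{ineq}(z)\le0\},\quad
\Gamma=\{z\in\Gin\mid g_{eq}(z)=0\}.
\]
Some regularity is left implicit in \cite{source}, where the vector fields are treated as locally Lipschitz. We use only continuity: $f$, $g_{eq}$, $g_{ineq}$ are $C^1$, and $A_{eq}$, $A_{ineq}$ and the annihilators introduced below are continuous.

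\subsection{First-order optimality conditions}

A point $z^\star\in\Gamma$ is a KKT point if some $\lambda^\star\in\mathbb{R}^m$ and $\nu^\star\in\mathbb{R}^p$ satisfy
\begin{subequations}
\begin{gather}
\nabla f(z^\star)+\frac{\partial^\top g_{eq}}{\partial z}(z^\star)\lambda^\star+\sum_{i=1}^p\nu_i^\star\nabla g_i(z^\star)=0,\label{eq:stat}\\
\nu_i^\star g_i(z^\star)=0\quad\text{for all } i,\label{eq:comp}\\
\nu^\star\ge0.\label{eq:dual}
\end{gather}
\end{subequations}
The set of KKT points is denoted by $\cK$.

\subsection{Problem statement, approach, and contributions}

The main result of \cite{source}, Theorem~13, asserts that the solution of the switched system recalled in Section~\ref{sec:dyn} converges to a point of $\cK$ whenever $z(0)\in\Gin$. Taken literally, this assertion is false, so we do not prove it in that form. There are two obstructions.
\begin{itemize}
\item The switching law releases the first suitable constraint found by a loop whose order is not specified. With the order $1,\dots,p$, the solution can converge to a non-KKT point of a strictly convex quadratic programme (Section~\ref{sec:qp}).
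\item The proof in \cite{source} argues that the limit set lies in $\cK$, and concludes that the solution converges to a point. The limit set can, however, be a circle (Section~\ref{sec:spiral}).
\end{itemize}

Theorem~\ref{thm:main} settles both matters. It identifies exactly the solutions whose limit set lies in $\cK$, and shows that all solutions are of this kind when the loop runs oldest first. It also recovers convergence to a point for isolated KKT points and for analytic data. It needs a weaker technical assumption than \cite{source}, and does not need the hypothesis made there that $\|\nabla f\|$ is radially unbounded.

Several ingredients are known. The merit function is the usual exact penalty, and the closest estimate to ours is \cite[Theorem~1]{zhang}. Lemmas~\ref{lem:inv} and~\ref{lem:sign} adapt computations from \cite[Propositions~14, 19, and~20]{source} and are proved here in full. The oldest-first order is in the spirit of anti-stalling pivot rules \cite{cunningham}, and the analytic case follows {\L}ojasiewicz's length argument \cite{loj,absil}. Our contributions are the waiting-time argument of Section~\ref{sec:proof}, the exact criterion that it yields, and the counterexample of Section~\ref{sec:qp}.

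\section{Optimisation Dynamics}\label{sec:dyn}

\subsection{Constraint and switching notation}

Let $\cI(z)=\{i\mid g_i(z)=0\}$, and let $\mathcal{S}$ consist of all subsets of the sets $\cI(z)$. For $\cA\in\mathcal{S}$, stack $g_{eq}$ and the $g_i$ with $i\in\cA$ to obtain
\begin{equation}\label{eq:gA}
g_\cA(z)=A_\cA(z)\nabla f(z)+d_\cA .
\end{equation}
Put $J_\cA=\partial g_\cA/\partial z$ and $B_\cA=J_\cA A_\cA^\top$.

\subsection{Technical assumption}

\begin{assumption}\label{ass}
There is a constant $M$ such that $B_\cA(z)$ is invertible and $\|B_\cA^{-1}(z)\|\le M$ for all $z\in\Gin$ and $\cA\in\mathcal{S}$.
\end{assumption}

This follows from \cite[Assumption~7]{source}, which asks for positive constants $\beta_\cA^1,\beta_\cA^2$ such that, on $\Gin$,
\begin{equation}\label{eq:old}
\tfrac12(B_\cA+B_\cA^\top)\ge\tfrac12\beta_\cA^1B_\cA B_\cA^\top\ge\beta_\cA^2 I .
\end{equation}
Indeed, the second inequality bounds the singular values of $B_\cA$ from below.

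Under Assumption~\ref{ass}, $J_\cA$ has full row rank. Let $G_\cA(z)$, written $G_\cA^\perp$ in \cite{source}, be any continuous full rank left annihilator of $J_\cA^\top(z)$, so that
\begin{equation}\label{eq:ker}
\ker G_\cA=\operatorname{range}J_\cA^\top .
\end{equation}
We regard $B_\cA^{-1}$ and $G_\cA$ as defined on a neighbourhood of $\Gin$.\footnote{If $G_\cA$ is given only on $\Gin$, extend its entries continuously and multiply on the right by the orthogonal projector onto $\ker J_\cA$.}

\subsection{Subsystem dynamics}

With gains $\kappa_1,\kappa_2>0$, the switched system is $\dot z=h_{\sigma(t)}(z)$, where
\begin{equation}\label{eq:h}
h_\cA=-\kappa_1A_\cA^\top B_\cA^{-1}g_\cA-\kappa_2G_\cA^\top G_\cA\nabla f .
\end{equation}

\subsection{Switching law}

Both tests in \cite[Algorithm~1]{source} concern the rate at which $g_i$ changes when it is not enforced,
\[
r_i(z,\cA)=\nabla g_i(z)^\top h_{\cA\setminus\{i\}}(z).
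\]
Call $i\in\sigma$ \emph{removable} if $r_i(z,\sigma)<0$. The active set starts at $\sigma(0)=\cI(z(0))$ and changes only according to the following rules, in which $\delta T>0$ is the waiting time.
\begin{itemize}
\item[(S1)] Indices $i\in\cI(z)\setminus\sigma$ with $r_i(z,\sigma)\ge0$ are added immediately, singly or together, until none is left.
\item[(S2)] A removal deletes the first removable index found by a loop over $\sigma$. Removals are at least $\delta T$ apart.
\item[(S3)] For some $\Delta>0$, a removal occurs in every closed time interval of length $\Delta$ throughout which some index is removable.
\end{itemize}
The algorithm in \cite{source} removes an index as soon as it is allowed to, which gives (S3) for any $\Delta>\delta T$. Its removal test consists of strict inequalities, so there may be no first instant at which the test succeeds. Rule (S3) covers every bounded delay in acting on it.

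A \emph{solution} is a pair $(z,\sigma)$ obeying these rules, with $z$ continuous, finitely many updates on compact intervals, and $\dot z=h_\sigma(z)$ between updates. It is \emph{complete} if it is defined on $[0,\infty)$. Several updates may follow one another at the same instant, and statements about $\sigma$ include its intermediate values.

We say that the loop runs \emph{oldest first} if $\sigma$ is kept as a list, added indices are appended to the end, and the loop starts at the front. Other orders may have the following defect.

\begin{definition}
A complete solution \emph{starves} the index $i$ if, for some $\varepsilon>0$, there are arbitrarily long time intervals throughout which $i\in\sigma$ and $r_i(z,\sigma)\le-\varepsilon$.
\end{definition}

\section{Stability Analysis}

We begin with the main result, which is proved in Section~\ref{sec:proof} after three short preliminary steps.

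\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $z(0)\in\Gin$. The system \eqref{eq:h} with switching law (S1)--(S3) has a solution, and every solution extends to a complete one. Each complete solution is bounded and has the following properties.
\begin{enumerate}
\item If the loop runs oldest first, or more generally if no index is starved, then every limit point of $z(t)$ is a KKT point. Thus $\operatorname{dist}(z(t),\cK)\to0$.
\item In that case, $z(t)$ converges to a single KKT point if $\cK$ is totally disconnected (for instance, if its points are isolated), or if $f$, $g_{eq}$, $g_{ineq}$ are real analytic.
\item Conversely, if an index is starved, then some limit point of $z(t)$ is not a KKT point.
\end{enumerate}
\end{theorem}

Assumption~\ref{ass} and $z(0)\in\Gin$ are in force for the rest of this section.

\subsection{Positive invariance of the constraints}

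Set $\rho(t)=\|g_{eq}(z(0))\|e^{-\kappa_1t}$.

\begin{lemma}\label{lem:inv}
Along every solution, $z\in\Gin$, $\sigma\subseteq\cI(z)$, and $\|g_\sigma(z)\|=\|g_{eq}(z)\|=\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:ker} and \eqref{eq:h}, $J_\cA h_\cA=-\kappa_1g_\cA$. Hence $\dot g_{eq}=-\kappa_1g_{eq}$, and each $g_i$, being zero when $i$ enters $\sigma$, stays zero while $i\in\sigma$.

Suppose that $z(t)\in\Gin$. After the updates at time $t$, each $g_i$ is held at zero, or is negative, or is zero with right derivative $r_i<0$ by (S1). So $z$ remains in $\Gin$ for a short time after $t$. As $\Gin$ is closed, $z$ never leaves it.
\end{proof}

\subsection{Existence and boundedness of solutions}

The form \eqref{eq:gA} of the constraints implies that $f$ can increase only at a rate proportional to $\rho$. To use this, define
\[
V=f(z)+c\rho,\qquad
w=\big(\kappa_1\rho+\kappa_2\|G_\sigma\nabla f\|^2\big)^{1/2},
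\]
where $c=1+M(\rho(0)+\|d_{eq}\|+\|d_{ineq}\|)$.

\begin{proposition}\label{prop:diss}
Every solution is bounded, and there is a constant $C$ such that, between switching instants,
\begin{equation}\label{eq:diss}
\dot V\le-w^2,\qquad\|\dot z\|\le Cw .
\end{equation}
Solutions exist and extend to complete ones, which satisfy $\int_0^\infty w^2\,dt<\infty$.
\end{proposition}

\begin{proof}
Since $A_\sigma\nabla f=g_\sigma-d_\sigma$, Lemma~\ref{lem:inv} gives
\begin{align*}
\dot f&=-\kappa_1(g_\sigma-d_\sigma)^\top B_\sigma^{-1}g_\sigma-\kappa_2\|G_\sigma\nabla f\|^2\\
&\le\kappa_1(c-1)\rho-\kappa_2\|G_\sigma\nabla f\|^2 .
\end{align*}
Adding $c\dot\rho=-\kappa_1c\rho$ yields $\dot V\le-w^2$. Thus $z$ stays in the compact set $\Gin\cap\{f\le V(0)\}$, and $\int w^2\,dt\le V(0)-\min f$. The matrices in \eqref{eq:h} are bounded on this set and $\rho\le\sqrt{\rho(0)\rho}$, so $\|\dot z\|\le Cw$.

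To construct a solution, integrate $h_\sigma$ using Peano's theorem, add indices as (S1) requires, and attempt a removal once every $2\delta T$ time units. By the proof of Lemma~\ref{lem:inv}, each arc has positive duration. For any solution, at most $p$ additions separate consecutive removals, so updates cannot accumulate. As $\dot z$ is bounded, a solution on a bounded interval has a limit in $\Gin$ at its end, and the construction continues it from there.
\end{proof}

\subsection{Behaviour at stationary points}

The next lemma says that the switching tests detect the signs of the multipliers, whichever constraints with zero multiplier happen to be enforced.

\begin{lemma}\label{lem:sign}
Let $z^\star\in\Gamma$ and $\cA_0\subseteq\cI(z^\star)$ satisfy $G_{\cA_0}(z^\star)\nabla f(z^\star)=0$. Then \eqref{eq:stat}--\eqref{eq:comp} have a unique solution $(\lambda^\star,\nu^\star)$, and $\cN=\{j\mid\nu_j^\star\ne0\}$ is contained in $\cA_0$. Moreover,
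\begin{equation}\label{eq:sign}
\sgn r_j(z^\star,\cA)=\sgn\nu_j^\star
\end{equation}
whenever $j\in\cI(z^\star)$ and $\cN\setminus\{j\}\subseteq\cA\subseteq\cI(z^\star)$.
\end{lemma}

\begin{proof}
All functions are evaluated at $z^\star$. By \eqref{eq:ker} there is a solution with $\cN\subseteq\cA_0$, and it is unique because $J_{\cI(z^\star)}$ has full row rank. Put $\cB=\cA\setminus\{j\}$. Multiplying \eqref{eq:stat} by $G_\cB$ leaves $G_\cB\nabla f=-\nu_j^\star G_\cB\nabla g_j$. Since $g_\cB=0$,
\[
r_j=-\kappa_2\nabla g_j^\top G_\cB^\top G_\cB\nabla f=\kappa_2\nu_j^\star\|G_\cB\nabla g_j\|^2 .
\]
The last norm is non-zero by \eqref{eq:ker}, because $J_{\cB\cup\{j\}}$ has full row rank.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Existence and boundedness are in Proposition~\ref{prop:diss}.

\emph{Claim 1.} An oldest-first loop starves no index. Indeed, while $i$ stays in $\sigma$ and is removable, each removal deletes an index ahead of $i$, and added indices join behind it. Such a period contains at most $p-1$ removals, so by (S3) it lasts at most $p\Delta$.

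Now suppose that no index is starved, and let $z(t_k)\to z^\star$ with $t_k\to\infty$. Then $z^\star\in\Gamma$ by Lemma~\ref{lem:inv}. For every fixed $L$, Proposition~\ref{prop:diss} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:slow}
\int_t^{t+L}\|\dot z\|\le C\Big(L\int_t^\infty w^2\Big)^{1/2}\to0\quad\text{as } t\to\infty .
\end{equation}
As $w$ is square integrable, we can advance each $t_k$ by at most $1$ so that it is not a switching instant and $w(t_k)\to0$. By \eqref{eq:slow}, $z(t_k)$ still tends to $z^\star$. After passing to a subsequence, $\sigma(t_k)$ is a fixed set $\cA_0$. In the limit, $\cA_0\subseteq\cI(z^\star)$ and $G_{\cA_0}(z^\star)\nabla f(z^\star)=0$. Lemma~\ref{lem:sign} supplies $\lambda^\star$, $\nu^\star$ and $\cN\subseteq\sigma(t_k)$, and only \eqref{eq:dual} remains to be shown.

By \eqref{eq:sign} and continuity, there are $\varepsilon>0$ and a neighbourhood $U$ of $z^\star$ on which $\cI(z)\subseteq\cI(z^\star)$ and
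\begin{equation}\label{eq:U}
\sgn(\nu_j^\star)\,r_j(z,\cA)\ge\varepsilon,\qquad g_j(z)>-\varepsilon\,\delta T
\end{equation}
for all $j\in\cN$ and $\cN\setminus\{j\}\subseteq\cA\subseteq\cI(z^\star)$. Given $L$, use \eqref{eq:slow} to choose $k$ such that $z\in U$ throughout $[t_k,t_k+L+\delta T]$. On this interval $\sigma\subseteq\cI(z^\star)$.

No index of $\cN$ is removed during $[t_k,t_k+L]$. Otherwise, let $j$ be the first one, removed at time $s$. It was removable, so $\nu_j^\star<0$ by \eqref{eq:U}. By (S2), $\sigma$ contains $\cN\setminus\{j\}$ throughout $[s,s+\delta T)$, and hence $r_j\le-\varepsilon$ there. So (S1) does not add $j$ back, and $\dot g_j=r_j\le-\varepsilon$ on that interval. This gives $g_j(z(s+\delta T))\le-\varepsilon\,\delta T$, contradicting \eqref{eq:U}.

Therefore $\cN\subseteq\sigma$ throughout $[t_k,t_k+L]$. If some $\nu_i^\star$ were negative, then $i\in\sigma$ and $r_i\le-\varepsilon$ would hold on this whole interval. Since $L$ is arbitrary, $i$ would be starved. Hence $\nu^\star\ge0$ and $z^\star\in\cK$.

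\emph{Claim 2.} The limit set of a bounded continuous curve is non-empty and connected. By Claim~1, it is a single point if $\cK$ is totally disconnected. The analytic case is proved in the Appendix.

\emph{Claim 3.} Let $i$ be starved on intervals whose lengths tend to infinity. As $w$ is square integrable, their second halves contain times $t_k\to\infty$ with $w(t_k)\to0$. Along a subsequence, $z(t_k)\to z^\star$ and $\sigma(t_k)=\cA_0\ni i$. Lemma~\ref{lem:sign} applies as before, and $r_i(z^\star,\cA_0)<0$ gives $\nu_i^\star<0$. The multipliers are unique, so $z^\star\notin\cK$.
\end{proof}

\begin{remark}
The order of the loop matters only at degenerate points. For any order, the proof of Claim~1 shows that an index $j$ removed during $[t_k,t_k+L]$ has $g_j(z^\star)=\nu_j^\star=0$. If no index has this property, then no removal occurs in that interval, and (S3) with $L=\Delta$ forces $\nu^\star\ge0$.
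\end{remark}

\section{Applications and Counterexamples}

The first two examples satisfy every hypothesis of \cite[Theorem~13]{source} and violate its conclusion. The third shows what is gained by weakening \eqref{eq:old}.

\subsection{Quadratic programming with a fixed loop order}\label{sec:qp}

\subsubsection{Constraint formulation}
For $z=(x_1,x_2,x_3,y)$, minimise
\[
f(z)=\tfrac12\|x\|^2+\tfrac12(x_1+x_2+x_3)^2+\tfrac12(y-1)^2
\]
subject to $g_{ineq}(z)=-z\le0$. The Hessian $Q$ is positive definite, and the only KKT point is $e_4$. Since $\nabla f=Qz-e_4$ and $Qe_4=e_4$, the problem has the form \eqref{eq:problem} with $A_{ineq}=-Q^{-1}$ and $d_{ineq}=-e_4$. Each $B_\cA$ is a principal submatrix of $Q^{-1}$, so \eqref{eq:old} holds.

For each cyclic shift $(i,j,k)$ of $(1,2,3)$, let $G_{\{k,4\}}$ have the rows $\sqrt2\,e_i^\top$ and $(e_i-e_j)^\top$. For every other $\cA$, let $G_\cA$ have the rows $e_l^\top$ with $l\notin\cA$. Take $\kappa_1=\kappa_2=1$, $\delta T=2$, and $z(0)=e_1$, and let the loop run in increasing order.

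\subsubsection{Trajectory}
On the face $x_k=y=0$, the subsystem $\{k,4\}$ reads
\begin{equation}\label{eq:face}
\dot x_i=-5x_i-x_j,\qquad\dot x_j=x_i-x_j .
\end{equation}
Suppose that $z$ is on the positive $x_i$-axis and $\sigma=\{j,k,4\}$, as is the case initially. Then $\dot x_i=-2x_i$ until the next removal. Applying \eqref{eq:face} to the triples $(i,j,k)$ and $(k,i,j)$ gives $r_j=-x_i<0$ and $r_k=x_i>0$, while $r_4=-1$. The loop reaches $j$ before $4$ and removes it.

The state now follows \eqref{eq:face}. In the quadrant $x_i,x_j\ge0$, its polar angle grows at the rate
\[
\frac{x_i\dot x_j-x_j\dot x_i}{x_i^2+x_j^2}=\frac{x_i^2+4x_ix_j+x_j^2}{x_i^2+x_j^2}\ge1 .
\]
It therefore reaches the positive $x_j$-axis within time $\pi/2<\delta T$. There $r_i=x_j>0$, so $i$ is added. This is the starting configuration with $(j,k,i)$ in place of $(i,j,k)$, and the pattern repeats for ever.

The index $4$ is never removed, so $y\equiv0$. The derivative of $\frac12\|x\|^2$ is either $-2x_i^2$ or $-5x_i^2-x_j^2$, so $x\to0$. Thus $z(t)\to0\notin\cK$.

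At the origin itself, $4$ is the only removable index, which is the situation examined in \cite[Proposition~20]{source}. Along the trajectory, however, an index with zero multiplier takes every opportunity for removal. If the loop runs oldest first instead, Theorem~\ref{thm:main} gives $z(t)\to e_4$.

\subsection{A smooth cost with a circle of limit points}\label{sec:spiral}

This example is a variant of the known non-convergent gradient flows in \cite{palis,absil}. Take $n=2$, $m=p=0$, $G_\emptyset=I$, and $\kappa_2=1$, so that $\dot z=-\nabla f$. In polar coordinates $(R,\phi)$, put $f=0$ for $R\le1$. For $R>1$, put
\begin{gather*}
f=e^{-s}\big[1-b\sin(\phi-s)\big],\\
s=\frac1{R-1},\qquad b=\frac{R^2s^4}{1+R^2s^4}.
\end{gather*}
All derivatives tend to zero as $R\downarrow1$, so $f$ is $C^\infty$. Modify $f$ in $R>3$ with a smooth cut-off so that $f=R^2$ for $R\ge4$. Then $f$ and $\|\nabla f\|$ are radially unbounded.

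On the spiral $\phi=s$ with $1<R<3$, we have $\partial_Rf=s^2(1-b)e^{-s}$ and $\partial_\phi f=-be^{-s}$. Consequently,
\[
\dot s=s^4(1-b)e^{-s}=R^{-2}be^{-s}=\dot\phi>0 .
\]
The solution starting at $(R,\phi)=(2,1)$ thus stays on the spiral. Since $\dot s$ is a positive continuous function of $s$, we have $s\to\infty$, and every point of the unit circle is a limit point. Smoothness alone therefore does not suffice in Claim~2.

\subsection{Rosenbrock's function}

In \cite{source}, $f=100(z_2-z_1^2)^2+(1-z_1)^2$ is minimised subject to $z_2-2z_1+\frac34\le0$, using $d_{ineq}=-\frac14$ and
\[
A_{ineq}=\begin{bmatrix}\frac12(z_1-1)&z_1^2-z_1+\frac1{200}\end{bmatrix}.
\]
Here $B_{\{1\}}=(z_1-1)^2+\frac1{200}$ is unbounded on $\Gin$, so the first inequality in \eqref{eq:old} fails. Assumption~\ref{ass} holds with $M=200$. The data are polynomial, and with one constraint the loop is trivially oldest first. By Theorem~\ref{thm:main}, every complete solution starting in $\Gin$ converges to a single KKT point.

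\section{Conclusion}

Convergence of the optimisation dynamics of \cite{source} follows from two facts: the velocity is square integrable, and a constraint with a negative multiplier, once released, stays released for the full waiting time. The limit set consists of KKT points exactly when no constraint is starved. An implementation can guarantee this by storing the active set in order of entry.

\appendix[Convergence to a point for analytic data]

We use {\L}ojasiewicz's gradient inequality \cite{loj,absil}: if $\varphi$ is real analytic near $u^\star$, then there are $\theta\in[\frac12,1)$ and $C_0$ such that $|\varphi(u)-\varphi(u^\star)|^\theta\le C_0\|\nabla\varphi(u)\|$ near $u^\star$. The exponent may be increased, so one $\theta$ serves for finitely many functions.

Let $z(t_k)\to z^\star$ with $t_k\to\infty$. By \eqref{eq:diss}, $D=V-f(z^\star)$ is non-increasing and tends to zero. If $D$ reaches zero, then $z$ is constant from that time on, again by \eqref{eq:diss}. So assume that $D>0$.

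For $\cA\subseteq\cI(z^\star)$, define
\[
\cL_\cA(z,\mu)=f+\mu^\top g_\cA,\qquad
\mu_\cA(z)=-(J_\cA J_\cA^\top)^{-1}J_\cA\nabla f .
\]
At $(z,\mu_\cA(z))$ we have $\nabla_\mu\cL_\cA=g_\cA$, while $\nabla_z\cL_\cA$ is the orthogonal projection of $\nabla f$ onto $\ker J_\cA$, namely $G_\cA^\top(G_\cA G_\cA^\top)^{-1}G_\cA\nabla f$. Recall that $w$ is bounded and $\|g_\sigma\|=\rho\le w^2/\kappa_1$. While $z(t)$ is near $z^\star$, we have $\sigma\subseteq\cI(z^\star)$ and, at $(z,\mu_\sigma(z))$,
\[
\|\nabla\cL_\sigma\|=O(w),\qquad|V-\cL_\sigma|=O(w^2).
\]
Apply the gradient inequality to each $\cL_\cA$ at $(z^\star,\mu_\cA(z^\star))$, where its value is $f(z^\star)$. Since $2\theta\ge1$, we obtain
\[
D^\theta\le|\cL_\sigma-f(z^\star)|^\theta+|V-\cL_\sigma|^\theta\le C_1w
\]
while $z(t)$ lies in some ball of radius $\eta_0$ about $z^\star$. In that ball, \eqref{eq:diss} gives
\[
\|\dot z\|\le CC_1D^{-\theta}w^2\le-C_2\frac{d}{dt}D^{1-\theta},\qquad C_2=\frac{CC_1}{1-\theta}.
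\]
Given $0<\eta<\eta_0$, choose $k$ with $\|z(t_k)-z^\star\|+C_2D(t_k)^{1-\theta}<\eta$. Integrating the last estimate shows that $\|z(t)-z^\star\|$ cannot reach $\eta$ after $t_k$. Hence $z(t)\to z^\star$, and $z^\star\in\cK$ by Claim~1.\hfill$\square$

\end{document}
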